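\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}[section]
\newtheorem{observation}[prop]{Observation}
\newtheorem*{repmain}{Propositions \ref{prop:edge} and \ref{prop:node}}

\newcommand{\upcap}{C_{\textrm{UP}}}
\newcommand{\dncap}{C_{\textrm{DN}}}
\newcommand{\MCT}{\textsc{Mct}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\title{A Short Proof of the Throughput Guarantee\\ for Rings in Cross-Silo Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cross-silo federated learning, the rate at which training rounds are completed depends on the graph along which the silos exchange their models. Marfoq, Xu, Neglia, and Vidal proved that, for $N$ silos with metric delays, the ring computed by Christofides' algorithm is within a factor $3N$ of the best graph. In this paper we prove this theorem in a few lines, by replacing each link of the ring with a path in an optimal graph. The proof uses no property of Christofides' algorithm, no result on the travelling salesman problem, and no symmetry of the delays. It shows that \emph{every} ring is within a factor $N-1$ of the optimum when access links can be ignored, and within a factor $2(N-1)$ in general. In the first setting, a separate short argument shows that the worst-case factor of Christofides' algorithm is $N/4+\mathcal O(1)$.
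\end{abstract}

\section{Introduction}

Federated learning lets several organizations train a common model without pooling their data~\cite{kairouz}. When the participants are well-connected data silos, they can dispense with a central server and send their models directly to one another. The directed graph of these exchanges, called the \emph{overlay}, then determines how long a round of training lasts.

Marfoq, Xu, Neglia, and Vidal~\cite{marfoq} used max-plus algebra~\cite{baccelli} to express the average duration of a round, the \emph{cycle time}, and introduced the problem \MCT{} of minimizing it over all strongly connected overlays. Their main result on this problem is that Christofides' algorithm~\cite{christofides} gives a $3N$-approximation for $N$ silos with metric delays, both without and with congestion at the access links~\cite[Props.~3.3 and~3.6]{marfoq}. This is their only guarantee against unrestricted overlays, and it concerns the ring topology responsible for their headline speed-ups. They also study a variant restricted to undirected overlays, which we do not consider. Later work has addressed other network models, such as those in which overlay links compete for capacity inside the network~\cite{huang}. We know of no other proof of the $3N$ bound.

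The proof in \cite[Lemma~E.3]{marfoq} covers an optimal overlay by a minimal family of circuits, takes a spanning tree of their intersection graph, and orders the circuits and their nodes by a depth-first search. From this order it builds two closed walks and compares their delays and lengths. This shows that an optimal travelling salesman tour is a $2N$-approximation, and Christofides' theorem contributes the remaining factor $3/2$.

Our proof needs none of these steps. Instead of extracting a good ring from the optimal overlay, we start from the given ring and route its $N$ links through the optimal overlay. The result is a closed walk with at most $N(N-1)$ links, whose average delay is at most the optimal cycle time by definition. The triangle inequality finishes the proof.

The device is classical: joining consecutive nodes by paths is the textbook way to show that a strongly connected digraph has a closed spanning walk~\cite[Ch.~16]{harary}. The conclusion resembles the folklore fact that every tour of a metric space is an $\mathcal O(N)$-approximation of the shortest tour. Our contribution is to observe that this device alone proves the guarantee of~\cite{marfoq}, with a smaller factor and under weaker assumptions. Section~\ref{sec:model} recalls the model and Sect.~\ref{sec:results} states the results. The entire proof of the guarantee is in Appendix~\ref{app:main}.

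\section{Problem Formulation}
\label{sec:model}

The model and the terminology are those of~\cite{marfoq}.

\subsection{Connectivity Graph and Overlay}

Let $\mathcal V$ be a set of $N\ge2$ silos. As in the theorem we are going to prove, any two silos may communicate, so the \emph{connectivity graph} $\cG_c$ is the complete digraph on $\mathcal V$. An \emph{overlay} $\cG_o$ is a strongly connected spanning subdigraph of $\cG_c$. We write $\mathcal N_i^-$ and $\mathcal N_i^+$ for the sets of out-neighbours and in-neighbours of $i$ in $\cG_o$.

In each round, silo $i$ computes for a time $sT_c(i)\ge 0$ and sends a model of size $M$ to its out-neighbours. Its access link has upload capacity $\upcap(i)$ and download capacity $\dncap(i)$, and attaches it to a router $i'$. A message from $i$ to $j$ has latency $l(i,j)\ge0$ and finds bandwidth $A(i',j')$ between the two routers. Capacities and bandwidths lie in $(0,\infty]$. The delay of a link $(i,j)$ of $\cG_o$ is
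\begin{equation}
\label{eq:do}
d_o(i,j)=sT_c(i)+l(i,j)+\max\left(\frac{M|\mathcal N_i^-|}{\upcap(i)},\frac{M|\mathcal N_j^+|}{\dncap(j)},\frac{M}{A(i',j')}\right).
\end{equation}
Leaving out the access links gives a lower bound that does not depend on the overlay:
\begin{equation}
\label{eq:dc}
d_c(i,j)=sT_c(i)+l(i,j)+\frac{M}{A(i',j')}.
\end{equation}
The network is \emph{edge-capacitated} if $d_o=d_c$ on the links of every overlay, and \emph{node-capacitated} otherwise. It is \emph{Euclidean} if $d_c$ is symmetric and satisfies the triangle inequality, that is, $d_c(i,j)\le d_c(i,k)+d_c(k,j)$ for all distinct $i,j,k$.

\subsection{Cycle Time}

Besides its links, every overlay has a self-loop of delay $sT_c(i)$ at each silo $i$; self-loops do not count in $\mathcal N_i^\pm$. A \emph{circuit} is a closed walk, in which nodes and links may repeat. A path or circuit is \emph{elementary} if it repeats no node, apart from the common endpoint of a circuit. For a path or circuit $\gamma$, let $|\gamma|$ be its number of steps and $d_o(\gamma)$ the sum of their delays. We extend other delay functions by summation in the same way. The \emph{cycle time} of $\cG_o$ is
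\begin{equation}
\label{eq:tau}
\tau(\cG_o)=\max_{\gamma\text{ circuit of }\cG_o}\frac{d_o(\gamma)}{|\gamma|}.
\end{equation}
It is the long-run duration of a round~\cite{baccelli}, and its inverse is the throughput. Every circuit splits into elementary circuits, and its mean delay is a weighted average of theirs. The maximum is therefore attained by an elementary circuit.

A \emph{ring} $\cH$ is an overlay whose links form a directed Hamiltonian cycle. Its link delays are
\begin{equation}
\label{eq:dring}
d'(i,j)=sT_c(i)+l(i,j)+\max\left(\frac{M}{\upcap(i)},\frac{M}{\dncap(j)},\frac{M}{A(i',j')}\right),
\end{equation}
and we write $d'(\cH)$ for their sum over the $N$ links. The only elementary circuits of a ring are the Hamiltonian cycle and the self-loops, so
\begin{equation}
\label{eq:tauring}
\tau(\cH)=\max\left(\frac{d'(\cH)}{N},\ \max_{i\in\mathcal V}sT_c(i)\right).
\end{equation}

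\subsection{Optimization Problem}

The \emph{Minimal Cycle Time} problem (\MCT) takes the parameters above as input and asks for an overlay with the least cycle time. Throughout, $\cG^*$ is an optimal overlay, $d^*$ denotes its delays~\eqref{eq:do}, and $\tau^*=\tau(\cG^*)$. An overlay is an \emph{$\alpha$-approximation} if its cycle time is at most $\alpha\tau^*$.

\section{Theoretical Results}
\label{sec:results}

Table~\ref{tab:results} compares our guarantees with those of~\cite{marfoq}. The proofs are collected in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\caption{Approximation factors of rings for \MCT.}
\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
Network & Conditions on $d_c$ & Ring & Guarantee\\
\midrule
Edge/Node-capacitated & Euclidean & Christofides' & $3N$ \cite{marfoq}\\
\midrule
Edge-capacitated & Triangle inequality & Any & $N-1$ (Prop.~\ref{prop:edge})\\
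Node-capacitated & Triangle inequality & Any & $2(N-1)$ (Prop.~\ref{prop:node})\\
Edge-capacitated & Euclidean & Christofides' & $(N+2)^2/(4N)$ (Prop.~\ref{prop:tight})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Edge-capacitated networks}

When access links play no role, the triangle inequality says that a ring link is no slower than any path that replaces it in $\cG^*$. At most $N-1$ links are needed for such a path, and this number is the factor we lose.

\begin{prop}
\label{prop:edge}
If the network is edge-capacitated and $d_c$ satisfies the triangle inequality, then every ring is an $(N-1)$-approximation for \MCT.
\end{prop}

\subsection{Node-capacitated networks}

A path from $i$ to $j$ uses the uplink of $i$ and the downlink of $j$, just as the direct link does. The same path therefore also pays for the access delays, if we charge it a second time.

\begin{prop}
\label{prop:node}
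If $d_c$ satisfies the triangle inequality, then every ring is a $2(N-1)$-approximation for \MCT, whatever the access capacities.
\end{prop}

Christofides' algorithm returns a ring, and $2(N-1)<3N$. Hence \emph{it is a $3N$-approximation algorithm for \MCT{} on all Euclidean networks, edge-capacitated or node-capacitated}. This is the full content of \cite[Props.~3.3 and~3.6]{marfoq}.

In the node-capacitated case, the proof in~\cite{marfoq} applies Christofides' theorem to $d'$. It thus treats $d'$ as a metric, although $d'$ need not be symmetric when $d_c$ is. Proposition~\ref{prop:node} avoids this issue, because it does not matter how the ring was found. If one prefers to place the hypothesis on $d'$, the same proof gives the factor $N-1$ (Observation~\ref{obs:variant}).

\subsection{Tightness and hardness}

We add two complements, neither of which is needed for the guarantee above. First, since the factor $3N$ holds for all rings, one may ask what Christofides' algorithm achieves in the worst case. An example in \cite[Observation~E.4]{marfoq} gives a lower bound of about $N/8$. For edge-capacitated networks the answer is $N/4+\mathcal O(1)$.

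\begin{prop}
\label{prop:tight}
Let $N\ge3$. On every Euclidean edge-capacitated network, Christofides' ring has cycle time at most $\frac{(N+2)^2}{4N}\tau^*$. On some such network, $\tau^*>0$ and every ring has cycle time at least $\frac{N+2}{4}\tau^*$.
\end{prop}

The constant $1/4$ has an unweighted precedent. Chang and Tong~\cite{chang} proved that a strongly connected digraph on $N$ nodes has a closed spanning walk of length at most $\lfloor (N+1)^2/4\rfloor$, and that this is sharp. Together with Christofides' theorem, their result would give the factor $3N/8+\mathcal O(1)$. Our proof bounds the minimum spanning tree directly and uses neither theorem.

Second, we give a shorter version of the hardness proof of \cite[Prop.~3.2]{marfoq}. The idea of penalizing one node and the threshold $1+2/N$ are theirs. Making that node a new one removes the case analysis.

\begin{prop}[\cite{marfoq}]
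\label{prop:hard}
Solving \MCT{} exactly on Euclidean edge-capacitated networks is NP-hard.
\end{prop}

\section{Conclusions}

The $3N$ guarantee follows from strong connectivity and the triangle inequality, and holds for every ring. No choice of ring can guarantee a factor below $N/4$. An algorithm with a sublinear factor would therefore have to consider other overlays, and we leave open whether an efficient one exists.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Propositions \ref{prop:edge} and \ref{prop:node}}
\label{app:main}

\begin{repmain}
If $d_c$ satisfies the triangle inequality, then every ring $\cH$ has $\tau(\cH)\le 2(N-1)\tau^*$. If the network is also edge-capacitated, then $\tau(\cH)\le (N-1)\tau^*$.
\end{repmain}

\begin{proof}
The self-loops are circuits of $\cG^*$, so $sT_c(i)\le\tau^*$ for all $i$. By~\eqref{eq:tauring}, it remains to bound $d'(\cH)/N$.

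For each of the $N$ links $(i,j)$ of $\cH$, choose an elementary path $P_{ij}$ from $i$ to $j$ in the strongly connected graph $\cG^*$. Joined in the order of the ring, these paths form a circuit of $\cG^*$ with at most $N(N-1)$ steps. By~\eqref{eq:tau},
\begin{equation}
\label{eq:key}
\frac1N\sum_{(i,j)\in\cH}d^*(P_{ij})\le (N-1)\,\tau^*.
\end{equation}
The triangle inequality gives $d_c(i,j)\le d_c(P_{ij})\le d^*(P_{ij})$. In an edge-capacitated network $d'=d_c$, so \eqref{eq:key} yields the factor $N-1$.

In general, the first link of $P_{ij}$ leaves $i$ and its last link enters $j$. By~\eqref{eq:do}, each of $M/\upcap(i)$ and $M/\dncap(j)$ is then at most $d^*(P_{ij})$. Hence
\[
d'(i,j)\le d_c(i,j)+\max\left(\frac{M}{\upcap(i)},\frac{M}{\dncap(j)}\right)\le 2\,d^*(P_{ij}),
\]
and \eqref{eq:key} yields the factor $2(N-1)$.
\end{proof}

\begin{observation}
\label{obs:variant}
If $d'$ satisfies the triangle inequality, then every ring is an $(N-1)$-approximation, with no assumption on $d_c$.\footnote{This also covers the setting of \cite[Appendix~E.5]{marfoq}, where the uplinks are the bottleneck and ``Euclidean'' refers to $sT_c(i)+l(i,j)$. There $d'(i,j)=sT_c(i)+l(i,j)+M/\upcap(i)$, which inherits the triangle inequality.}
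\end{observation}

\begin{proof}
Inequality~\eqref{eq:key} holds in every network, and now $d'(i,j)\le d'(P_{ij})\le d^*(P_{ij})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}

\begin{proof}[Upper bound]
Let $\gamma$ be an elementary circuit of $\cG^*$ with the largest number of steps, say $L\ge2$. Every link $(i,j)$ of $\cG^*$ lies on an elementary circuit, whose delay is at most $L\tau^*$. The rest of that circuit leads from $j$ to $i$, so it has delay at least $d_c(j,i)=d_c(i,j)$. Thus $d_c(i,j)\le L\tau^*/2$.

Start from $\gamma$ and attach the other $N-L$ silos one at a time, each by one link of $\cG^*$. Ignoring orientations, we obtain a connected spanning graph. A minimum spanning tree $\cT$ for $d_c$ therefore satisfies
\[
d_c(\cT)\le L\tau^*+(N-L)\frac{L\tau^*}{2}=\frac{L(N+2-L)}{2}\,\tau^*\le\frac{(N+2)^2}{8}\,\tau^*.
\]
Christofides' algorithm adds to $\cT$ a minimum-weight perfect matching of its odd-degree nodes, and shortcuts an Euler circuit of the union to a ring $\cH$. The matching weighs at most $d_c(\cT)$: doubling $\cT$ and shortcutting to the odd-degree nodes gives a circuit of weight at most $2d_c(\cT)$, which splits into two perfect matchings of those nodes. Hence $d_c(\cH)/N\le 2d_c(\cT)/N\le\frac{(N+2)^2}{4N}\tau^*$. The self-loops have delay at most $\tau^*$, so the same bound holds for $\tau(\cH)$.
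\end{proof}

\begin{proof}[Lower bound]
We use the overlay of \cite[Observation~E.4]{marfoq} with different delays. Let $\mathcal V=\{1,\dots,N\}$ and $a=\lfloor N/2\rfloor$. Put $x_i=0$ for $i\le a$ and $x_i=1$ for $i>a$. Take $T_c=0$, infinite capacities and bandwidths, and $l(i,j)=x_i+x_j$. The network is Euclidean and edge-capacitated, and every ring has cycle time $2(N-a)/N$. Also $\tau^*>0$, because every link leaving silo $N$ has positive delay.

Consider the overlay formed by the path $1\to\dots\to a$ and the links $a\to k\to1$ for all $k>a$. Apart from the self-loops, each of its elementary circuits has $a+1$ steps and delay $2$. Thus $\tau^*\le2/(a+1)$, and every ring $\cH$ satisfies
\[
\frac{\tau(\cH)}{\tau^*}\ge\frac{(N-a)(a+1)}{N}\ge\frac{N+2}{4}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}

\begin{proof}
We reduce from the NP-complete problem of deciding whether an undirected graph $\mathcal D$ has a Hamiltonian path. The $N$ silos are the nodes of $\mathcal D$ and one new node $v$. Set $d_c(i,j)=1$ on the edges of $\mathcal D$ and $d_c(i,j)=2$ on all other pairs. This is realized by $T_c=l=0$, $M=1$, $A(i',j')=1/d_c(i,j)$, and access capacities equal to $N$. The network is edge-capacitated. It is Euclidean because $d_c$ is symmetric with values in $\{1,2\}$.

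A Hamiltonian path of $\mathcal D$, closed through $v$, is a ring with cycle time $1+2/N$. Conversely, suppose $\tau^*\le1+2/N$, and take an elementary circuit $\gamma$ of $\cG^*$ through $v$ that is not a self-loop. If $q$ of its links have delay $2$, its mean delay is $1+q/|\gamma|$. Since $q\ge2$ and $|\gamma|\le N$, we must have $q=2$ and $|\gamma|=N$. Deleting $v$ from $\gamma$ leaves a Hamiltonian path of $\mathcal D$.
\end{proof}

\end{document}
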